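\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\cal R}}
\newcommand{\C}{{\cal C}}
\newcommand{\V}{{\cal V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{The Price of Independence in Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering the rows and the columns of a matrix separately approximates the optimal biclustering within $\alpha=1+\sqrt2$ for 0--1 matrices under $L_1$-norm, and within $\alpha=2$ for real matrices under $L_2$-norm. Neither side needs to know how many clusters the other will use. We ask how well any method with this property can do. For up to $K$ clusters per side, the best expected ratio of two independent randomized routines is $\alpha-\Theta((\log\log K)^{-2})$, even with unlimited computation. If each side may propose a list of partitions, then lists of length $\Theta(\log\log K)$ are necessary and sufficient for every fixed ratio strictly between $1$ and $\alpha$. If the columns are instead fitted to the chosen row partition, the best expected ratio under $L_2$-norm is exactly $\e/(\e-1)$.
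\end{abstract}

\section{Introduction}

A biclustering of a matrix $X$ divides its rows into $K_r$ clusters and its columns into $K_c$ clusters. Its cost is the total error made when each resulting submatrix is replaced by a single number. The two partitions interact, and the best row partition for one value of $K_c$ can be a poor one for another.

Puolam\"aki, Hanhij\"arvi and Garriga \cite{PHG} showed that this interaction can be ignored at a bounded loss. An optimal one-way clustering of the rows, combined with one of the columns, costs at most $\alpha$ times the optimum. Here $\alpha=1+\sqrt2$ for 0--1 matrices under $L_1$-norm, and $\alpha=2$ for real matrices under $L_2$-norm.

Their theorem has a consequence unrelated to running time. The row partition does not depend on $K_c$, and the column partition does not depend on $K_r$. Hence every matrix has $K$ row partitions and $K$ column partitions that serve all $K^2$ pairs $K_r,K_c\le K$. This is useful when the numbers of clusters are not known in advance. An analyst can, for example, change the number of groups of experimental conditions without disturbing the groups of genes.

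Is $\alpha$ the price of this independence, or only the price of using the one-way objective? The row routine sees all of $X$. It could compute every optimal biclustering, anticipate the column routine, and choose a partition that suits all values of $K_c$. Each routine could also return a few candidates, as restarts of $K$-means do, and leave the user to select the best pair.

We show that independence itself costs $\alpha$. No choice of partitions, and no bounded number of candidates, guarantees a smaller constant. However, this barrier appears only at a doubly logarithmic rate. With $t\le\log\log K$ candidates per side, the best expected ratio is $\alpha-\Theta((t/\log\log K)^2)$. A large enough multiple of $\log\log K$ candidates gives ratio $1+\varepsilon$. The barrier also requires independence on both sides: under $L_2$-norm, fitting the columns to a suitable random row partition lowers the ratio from $2$ to $\e/(\e-1)\approx1.58$, and no further.

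These results concern which partitions exist. The lower bounds need no complexity assumption. The upper bounds use optimal biclusterings and are not polynomial-time algorithms.

\subsection{Related work}

The one-way scheme was also analyzed by Anagnostopoulos, Dasgupta and Kumar \cite{ADK}, who proved a factor $3$ for real matrices under $\ell_p$-norms. Jegelka, Sra and Banerjee \cite{JSB} extended it to tensors and other losses, and showed that the Euclidean analysis is tight. Under $L_1$-norm, \cite{PHG} gives examples with ratio tending to $2$. These examples concern that one scheme, whereas our lower bounds cover all independent schemes. We know of no earlier study of this class.

Solutions that serve all values of a single parameter have been studied for incremental medians \cite{CKNY} and hierarchical clustering \cite{AR}. Our problem has two parameters, each known to one side, and the difficulty is coordination.

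Several of our tools are familiar. Lemma~\ref{lem:remove} is a rerouting argument of the kind used for $K$-median \cite{CKNY}. The dyadic choice in Lemma~\ref{lem:slots} is the standard 2-hop labeling \cite{CHKZ} of a path. Our use of Hilbert's inequality follows the classical logarithmic bound for triangular truncation \cite{KP}. The constant $\e/(\e-1)$ arises much as in randomized ski rental \cite{KMMO}.

\section{Definitions}

Let $X$ be an $N\times M$ matrix, and write $[n]=\{1,\dots,n\}$. We treat two settings together. Under \emph{$L_1$-norm}, $X$ is 0--1 valued, the loss is $d(y,z)=|y-z|$, and $\alpha=1+\sqrt2$. Under \emph{$L_2$-norm}, $X$ is real valued, $d(y,z)=(y-z)^2$, and $\alpha=2$. The loss between two vectors is the sum over their coordinates.

A submatrix $Y$ has cost $\V(Y)=\min_z\sum_{y\in Y}d(y,z)$, and a minimizing $z$ is its \emph{center}. A row partition $\R$ and a column partition $\C$ have cost
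\[
L(\R,\C)=\sum_{R\in\R}\sum_{C\in\C}\V(X(R,C)).
\]
The one-way cost $L_R(\R)$ is obtained by taking $\C$ to consist of singletons, and $L_C(\C)$ is defined symmetrically. We write $L^*(k,l)$, $L_R^*(k)$ and $L_C^*(l)$ for the minima over partitions with at most $k$ row clusters and at most $l$ column clusters.

All partitions satisfy
\begin{equation}\label{eq:basic}
\max\{L_R(\R),L_C(\C)\}\le L(\R,\C)\le\frac\alpha2\bigl(L_R(\R)+L_C(\C)\bigr).
\end{equation}
The first inequality holds because refinement cannot increase the cost. The second is Equation (5) of \cite{PHG}, proved there for both norms, summed over the biclusters. We also use
\begin{equation}\label{eq:skew}
L(\R,\C)\le\min\{2L_R(\R)+L_C(\C),\ L_R(\R)+2L_C(\C)\}.
\end{equation}
Under $L_2$-norm this follows from (\ref{eq:basic}). Under $L_1$-norm it is the triangle inequality behind the factor $3$ of \cite{ADK}. Indeed, if a bicluster $Y$ has row medians $a_i$ and column medians $b_j$, then
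$|Y_{ij}-a_{i'}|\le|Y_{ij}-b_j|+|b_j-Y_{i'j}|+|Y_{i'j}-a_{i'}|$.
Summing over $i,j$ and averaging over $i'$ gives one bound, and transposing gives the other.

An \emph{independent scheme} of range $K$ and length $t$ has the following form.

\medskip\noindent
\begin{tabular}{p{0.94\linewidth}}
\hline
\textbf{Input:} matrix $X$ and integers $k,l\in[K]$\\[3pt]
$\mathrm{rows}(X,k)$ lists at most $t$ row partitions, each with at most $k$ clusters\\
$\mathrm{cols}(X,l)$ lists at most $t$ column partitions, each with at most $l$ clusters\\[3pt]
\textbf{Output:} the cheapest pair with one partition from each list\\
\hline
\end{tabular}
\medskip

The two routines are arbitrary and may depend on $K$ and $t$. They may be deterministic, use \emph{private} (independent) random seeds, or use one \emph{shared} seed. The scheme has \emph{ratio} $\beta$ if its expected cost is at most $\beta L^*(k,l)$ for every input. Let $\rho_{\rm priv}(K,t)$ and $\rho_{\rm sh}(K,t)$ be the infima of the achievable ratios with private and shared seeds. The scheme of \cite{PHG} is deterministic, with length $1$ and ratio $\alpha$, so $\rho_{\rm sh}\le\rho_{\rm priv}\le\alpha$.

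\section{Approximation ratios}

We can now state the results. All constants implied by $O$, $\Omega$ and $\Theta$ in this section are absolute unless indicated.

\begin{thm}\label{thm:main}
Let $\lambda=\ln\ln K$. The following hold under both norms.
\begin{enumerate}
\item[(a)] For sufficiently large $K$ and all $1\le t\le\lambda$,
\[
\rho_{\rm priv}(K,t)=\alpha-\Theta(t^2/\lambda^2),\qquad
\rho_{\rm sh}(K,t)=\alpha-\Theta(t/\lambda).
\]
\item[(b)] For $0<\varepsilon\le1/8$ and $K\ge K_0(\varepsilon)$, some deterministic scheme of length $O(\lambda\varepsilon^{-1}\ln(1/\varepsilon))$ has ratio $1+\varepsilon$. Every scheme with this ratio has length $\Omega(\lambda/\varepsilon)$, even with a shared seed.
\end{enumerate}
In particular, for each fixed $\beta\in(1,\alpha)$, the least length that achieves ratio $\beta$ is $\Theta_\beta(\log\log K)$, with or without randomness.
\end{thm}

\begin{thm}\label{thm:one}
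Under $L_2$-norm, for every $X$ and $k$ there is a random row partition $\R$ with at most $k$ clusters such that
\[
\E\min_{|\C|\le l}L(\R,\C)\le\frac{\e}{\e-1}\,L^*(k,l)\qquad\text{for all }l.
\]
This statement is false for every smaller constant.
\end{thm}

Section~\ref{sec:upper} proves the upper bounds of Theorem~\ref{thm:main}. Section~\ref{sec:matrices} constructs the matrices for all our lower bounds. Section~\ref{sec:lower} completes Theorem~\ref{thm:main}, and Section~\ref{sec:one} proves Theorem~\ref{thm:one}.

\subsection{Schemes with ratio below $\alpha$}\label{sec:upper}

The bound (\ref{eq:basic}) loses a factor near $\alpha$ only if both one-way optima are close to $L^*(k,l)$. In that case both routines know the optimal cost approximately. We show that a chain of $O(\log K)$ biclusterings represents all solutions of that cost, and that the routines can meet on this chain. The first lemma lets us round the number of row clusters.

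\begin{lem}\label{lem:remove}
Suppose that $L^*(k_1,l_1)\le\tau$ and $L^*(k,l)\le\tau$, where $k_1<k$. Then for $k_1\le k'\le k$,
\[
L^*(k',l)\le\Bigl(1+9\,\frac{k-k'}{k-k_1}\Bigr)\tau .
\]
\end{lem}

\begin{proof}
An optimal biclustering for $(k,l)$ assigns the rows to vectors $z_1,\dots,z_k$, some possibly unused, with total loss at most $\tau$. These vectors are constant on each of its column clusters. An optimal biclustering for $(k_1,l_1)$ likewise assigns the rows to vectors $y_1,\dots,y_{k_1}$. For each $y_i$, mark one nearest $z_j$.

Consider a row $x$ assigned to $z$ and to $y$, and let $z'$ be the vector marked for $y$. Then
\[
\|x-z'\|\le\|x-y\|+\|y-z\|\le2\|x-y\|+\|x-z\|.
\]
Under either norm this gives $d(x,z')\le6d(x,y)+3d(x,z)$. The losses $d(x,z')$ therefore sum to at most $9\tau$.

At least $k-k_1$ of the $z_j$ are unmarked. Delete the $k-k'$ unmarked vectors whose rows contribute least to this sum, and reassign each of their rows to its $z'$. This adds at most $9\tau(k-k')/(k-k_1)$ to the loss and leaves the column partition unchanged.
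\end{proof}

\begin{lem}\label{lem:slots}
Let $0<\eta\le1$, let $J\ge2$ be an integer, and put $H=2+18\eta^{-1}\ln K$ and $s=J(1+\lfloor\log_2H\rfloor)$. For every $X$ there are row partitions $\R_{k,\sigma}$ with at most $k$ clusters and column partitions $\C_{l,\sigma}$ with at most $l$ clusters, for $k,l\in[K]$ and $\sigma\in[s]$, such that:
\begin{enumerate}
\item[(i)] $L_R(\R_{k,\sigma})\le(1+\eta)^{J+1}L_R^*(k)$ and $L_C(\C_{l,\sigma})\le(1+\eta)^{J+1}L_C^*(l)$;
\item[(ii)] if $L^*(k,l)\le(1+\eta)^{J-1}\min\{L_R^*(k),L_C^*(l)\}$, then some $\sigma$ satisfies
$L(\R_{k,\sigma},\C_{l,\sigma})\le(1+\eta)^2L^*(k,l)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first define a chain for each threshold $\tau>0$. It is empty if $L^*(K,K)>\tau$. Otherwise let $k_1$ be least with $L^*(k_1,K)\le\tau$. Let $k_2<\dots<k_m$ be the integers in $[K]$ of the form $k_1+\lceil(1+\eta/9)^n\rceil$, $n=0,1,\dots$. Then $m\le H$. Let $l_h$ be least with $L^*(k_h,l_h)\le(1+\eta)\tau$, so that $l_1\ge\dots\ge l_m$. Fix an optimal biclustering $(\R^h,\C^h)$ for each $(k_h,l_h)$.

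Suppose that $k,l\in[K]$ and $L^*(k,l)\le\tau$. Then $k\ge k_1$, and the largest $k_h\le k$ satisfies $k-k_h\le\frac\eta9(k-k_1)$. Hence $l_h\le l$, by Lemma~\ref{lem:remove} if $k>k_1$ and trivially if $k=k_1$. It follows that
\[
I=\{h\in[m]:k_h\le k,\ l_h\le l\}
\]
is a nonempty interval.

For each integer $0\le\nu\le\log_2H$, the \emph{$(\tau,\nu)$-candidate} of the row side is $\R^h$, where $h\in[m]$ is the largest multiple of $2^\nu$ with $k_h\le k$. That of the column side is $\C^h$, where $h\in[m]$ is the smallest multiple of $2^\nu$ with $l_h\le l$. A side with no such $h$ uses its one-way optimum. Take the largest $\nu$ for which $I$ contains a multiple of $2^\nu$. This multiple is unique, since one of any two consecutive multiples is divisible by $2^{\nu+1}$. Both sides therefore choose it, and their candidates together cost at most $(1+\eta)\tau$.

We use the thresholds $\tau=(1+\eta)^n$, $n\in\mathbb Z$. The \emph{window} of a side consists of the $J$ smallest thresholds that are at least its optimal one-way cost. Identify $[s]$ with the pairs $(n\bmod J,\nu)$. At each such index, a side takes its $(\tau,\nu)$-candidate for the threshold in its window with that residue. A side whose optimal one-way cost is zero uses its one-way optimum at every index.

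Every threshold in a window is below $(1+\eta)^J$ times the corresponding one-way cost, so (\ref{eq:basic}) gives (i). If $L^*(k,l)=0$, then (ii) follows from (i) and (\ref{eq:basic}). Otherwise, the hypothesis of (ii) places the smallest threshold $\tau\ge L^*(k,l)$ in both windows. The matching candidates then cost at most $(1+\eta)\tau\le(1+\eta)^2L^*(k,l)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We omit the arguments $k,l$ from the optimal costs.

For (b), take $\eta=\varepsilon/3$ and the least $J$ with $(1+\eta)^{J-1}\ge2/\varepsilon$. Each side lists its $s$ partitions and its one-way optimum, which gives the stated length. If the hypothesis of (ii) holds, some pair costs at most $(1+\eta)^2L^*\le(1+\varepsilon)L^*$. Otherwise $\min\{L_R^*,L_C^*\}<\varepsilon L^*/2$, and the one-way optima together cost at most $(1+\varepsilon)L^*$ by (\ref{eq:skew}).

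For (a), take $J=2$. Let $\eta=(t/(100\lambda))^2$ for private seeds and $\eta=t/(100\lambda)$ for a shared seed. Then $s=(2/\ln2)\lambda+O(\ln\lambda)$, so $t\le s\le3\lambda$ for large $K$. With probability $1/32$, a side lists its partitions at a uniformly random set of $t$ indices. Otherwise it returns its one-way optimum. With a shared seed, the sides use the same coin and the same set. In both models, any given index is used by both sides with probability at least $\eta$.

Let $\chi_R$ and $\chi_C$ indicate that the respective side uses random indices. Since $(1+\eta)^3\le1+4\eta$, every listed pair costs at most
\[
Z=\frac\alpha2\bigl((1+4\eta\chi_R)L_R^*+(1+4\eta\chi_C)L_C^*\bigr).
\]
If the hypothesis of (ii) fails, then $L_R^*+L_C^*\le(2-\eta/2)L^*$, and so
\[
\E Z\le\alpha(1+\eta/8)(1-\eta/4)L^*\le\alpha(1-\eta/8)L^*.
\]
If it holds, use the bound $Z\le Z'=\alpha(1+2\eta\chi_R+2\eta\chi_C)L^*$, where $\E Z'=\alpha(1+\eta/8)L^*$. With probability at least $\eta$, both sides use the index given by (ii). The output then costs at most $(1+\eta)^2L^*\le Z'-\alpha L^*/4$. The expected cost is again at most $\alpha(1-\eta/8)L^*$.
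\end{proof}

\subsection{Matrices that force coordination}\label{sec:matrices}

We build a matrix from $m$ patterns so that each side, for lack of clusters, must give up at least one pattern. The cost is small only when both sides give up the same one. The numbers of clusters determine which choices each side has.

Let $\xi_1,\dots,\xi_m$ be independent bits with means $x_1,\dots,x_m\in(0,1)$, and let $\varphi:\{0,1\}^m\to[0,1]$. For $W\subseteq[m]$ put
\[
v_W(\xi)=\min_{z\in[0,1]}\E\bigl[d(\varphi(\xi),z)\mid(\xi_h)_{h\notin W}\bigr],
\qquad V_W=\E v_W(\xi).
\]
Thus $V_W$ is the cost of giving up the bits in $W$. Each pattern $h$ also has two \emph{sizes} $r_h,c_h\in[2^m]$. We write $r(T)=\sum_{h\in T}r_h$ and $c(T)=\sum_{h\in T}c_h$.

\begin{lem}\label{lem:matrix}
For every sufficiently large $m$ there is an integer $B=\e^{O(m^2)}$ with the following property. For any data as above, there is a matrix $X$ with $N=B^{r([m])}$ rows and $M=B^{c([m])}$ columns, whose entries are values of $\varphi$, satisfying (i) and (ii). Here $k_i=N/B^i$ and $l_j=M/B^j$, for $1\le i\le r([m])$ and $1\le j\le c([m])$.
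\begin{enumerate}
\item[(i)] If $r_h\ge i$ and $c_h\ge j$, then $L^*(k_i,l_j)\le NM(V_{\{h\}}+2^{-m})$.
\item[(ii)] To each $(i,\R)$ with $|\R|\le k_i$ one can assign a probability distribution $p$ on $\{T:r(T)\ge i\}$, and to each $(j,\C)$ with $|\C|\le l_j$ a probability distribution $q$ on $\{T':c(T')\ge j\}$, so that every pair satisfies
\[
L(\R,\C)\ge NM\Bigl(\sum_{T,T'}p(T)q(T')V_{T\cup T'}-2^{-m}\Bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\delta=2^{-6m}$, $n=\delta^{-2}$ and $B=2^m\,m!\,n^m/\delta$.

\emph{The matrix.} For each $h$ choose a 0--1 matrix $f_h$ of size $B^{r_h}\times B^{c_h}$, and let $g_h=f_h-x_h$ entrywise. We require that the mean product of any two distinct rows of $g_h$, and of any two distinct columns, be at most $\delta^2$ in absolute value. Such matrices exist. If the entries are independent with mean $x_h$, Hoeffding's inequality shows that each condition fails with probability at most $2\exp(-B\delta^4/2)$. We have $B\delta^4\ge2^{6m}$, and there are only $\exp(O(m^22^m))$ conditions.

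Let $S$ be a set of at least $n$ row indices of $g_h$, and let $|\theta_a|\le1$ for $a\in S$. For a uniform column index $b$, expanding the second moment gives
\begin{equation}\label{eq:moment}
\E_b\Bigl|\avg_{a\in S}\theta_a\,g_h(a,b)\Bigr|\le(1/n+\delta^2)^{1/2}\le2\delta .
\end{equation}
The same bound holds with rows and columns exchanged.

Index the rows of $X$ by $a\in\prod_h[B^{r_h}]$ and its columns by $b\in\prod_h[B^{c_h}]$. Define
\[
f(a,b)=\bigl(f_h(a_h,b_h)\bigr)_{h\in[m]},\qquad X(a,b)=\varphi(f(a,b)),
\]
and write $g_U(a,b)=\prod_{h\in U}g_h(a_h,b_h)$.

Every $\psi:\{0,1\}^m\to[0,1]$ has an expansion
$\psi(\xi)=\sum_U\psi_U\prod_{h\in U}(\xi_h-x_h)$.
The coefficient $\psi_U$ is the mean of the iterated difference of $\psi$ in the coordinates $U$, so $|\psi_U|\le2^m$. Averaging over the bits in $W$ deletes exactly the terms with $U\cap W\ne\emptyset$.

Let $A$ be any set of rows of $X$ and $A'$ any set of columns. For $U\ne\emptyset$ we have $|\E_{a,b}1_A(a)1_{A'}(b)g_U(a,b)|\le2\delta$. To see this, choose $h\in U$, fix all coordinates except $a_h,b_h$, and apply (\ref{eq:moment}) with $S=[B^{r_h}]$. Consequently,
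\begin{equation}\label{eq:rect}
\Bigl|\E_{a,b}\,1_A(a)1_{A'}(b)\bigl(\psi(f(a,b))-\E\psi(\xi)\bigr)\Bigr|\le2\cdot4^m\delta .
\end{equation}

\emph{Part (i).} Group together the rows whose indices agree outside coordinate $h$, and do the same for the columns. This uses at most $k_i$ and $l_j$ clusters. All bits of $f$ except the $h$th are constant on each bicluster. Represent the bicluster by a minimizer $z(\xi)$ in the definition of $v_{\{h\}}$, chosen to depend only on these bits. Now apply (\ref{eq:rect}) to the whole matrix with $\psi(\xi)=d(\varphi(\xi),z(\xi))$, whose mean is $V_{\{h\}}$.

\emph{Part (ii).} A \emph{sunflower of type $T$} is a set of $n$ row indices that agree in every coordinate outside $T$ and are pairwise distinct in every coordinate in $T$. The Erd\H os--Rado lemma \cite{ER} states that more than $m!(n-1)^m$ distinct $m$-element sets include $n$ whose pairwise intersections all coincide. Applied to the sets $\{(h,a_h):h\in[m]\}$, it shows that any $m!\,n^m$ row indices include a sunflower.

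Call two row indices \emph{close} if the set $U$ of coordinates where they differ has $r(U)<i$. Each index is close to at most $2^mB^{i-1}$ indices, itself included. By greedy selection, any $2^mB^{i-1}m!\,n^m=\delta B^i$ indices include $m!\,n^m$ of which no two are close. They therefore include a sunflower whose type satisfies $r(T)\ge i$.

Remove such sunflowers from each cluster of $\R$ for as long as possible. At most $k_i\delta B^i=\delta N$ rows remain in total. Give each removed row $a$ the type $T(a)$ of its sunflower, and give the remaining rows type $[m]$. Let $p$ be the distribution of the type of a uniform row. Define column sunflowers, types $T'(b)$ and the distribution $q$ in the same way.

Consider a row sunflower $S$ and a column sunflower $S'$ of types $T$ and $T'$, and let $W=T\cup T'$. The bits of $f$ outside $W$ are constant on $S\times S'$. Let $z\in[0,1]$ be a center of $X(S,S')$, and expand $\psi=d(\varphi,z)$. The terms with $U\cap W=\emptyset$ sum to a conditional expected loss, which is at least $v_W(f)$. Hence
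\begin{equation}\label{eq:block}
\V(X(S,S'))\ge\sum_{S\times S'}v_W(f)-2^m\sum_{U:\,U\cap W\ne\emptyset}\Bigl|\sum_{S\times S'}g_U\Bigr| .
\end{equation}
Fix $S$, and suppose that $h\in U\cap T$. The values $a_h$ for $a\in S$ are distinct. Fixing all coordinates of $b$ except $b_h$ and using (\ref{eq:moment}), we obtain
\[
\sum_{S'}\Bigl|\sum_{S\times S'}g_U\Bigr|\le\sum_b\Bigl|\sum_{a\in S}g_U(a,b)\Bigr|\le2\delta nM .
\]
There are at most $N/n$ row sunflowers, and the case $U\cap T'\ne\emptyset$ is symmetric. The error terms in (\ref{eq:block}) therefore total at most $4\cdot4^m\delta NM$.

Splitting biclusters and discarding entries cannot increase the cost. At most $2\delta NM$ entries lie outside the products of sunflowers, and $v_W\le1$. Thus
\[
\frac{L(\R,\C)}{NM}\ge\E_{a,b}\,v_{T(a)\cup T'(b)}(f(a,b))-2\delta-4\cdot4^m\delta .
\]
Finally, for each of the at most $4^m$ pairs $(T,T')$, apply (\ref{eq:rect}) with $\psi=v_{T\cup T'}$ to the rows of type $T$ and the columns of type $T'$. The total error is at most $8\cdot16^m\delta\le2^{-m}$.
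\end{proof}

We now choose $\varphi$ for each norm, given weights $w_1,\dots,w_m$.

\paragraph{$L_1$-norm and 0--1 valued matrix.}
For $w_h\in[1,2]$, take $\varphi=\prod_h\xi_h$ and $x_h=\alpha/(\alpha+w_h)$. Put $v=\alpha^{-1}\prod_hx_h$, so that $v\ge0.54^m/\alpha$. Writing $x_W=\prod_{h\in W}x_h$, we have
\[
V_W=\min\{x_W,1-x_W\}\prod_{h\notin W}x_h
=\alpha v\min\Bigl\{1,\prod_{h\in W}(1+w_h/\alpha)-1\Bigr\}.
\]
Thus $V_{\{h\}}=w_hv$. Since $(1+1/\alpha)^2=2$, we also have $V_W=\alpha v$ whenever $|W|\ge2$.

\paragraph{$L_2$-norm and real valued matrix.}
For $w_h\in[1,3]$, take $\varphi=\frac1{2m}\sum_h\sqrt{w_h}\,\xi_h$ and $x_h=1/2$. With $v=1/(16m^2)$, additivity of variance gives
\begin{equation}\label{eq:add}
V_W=v\sum_{h\in W}w_h .
\end{equation}
Again $V_{\{h\}}=w_hv$, and $V_W\ge\alpha v$ whenever $|W|\ge2$.

\medskip
In both cases $2^{-m}\le v/m$ for large $m$. From now on we measure costs in units of $NMv$, and write $p_h=p(\{h\})$ and $q_h=q(\{h\})$. All types are nonempty, so Lemma~\ref{lem:matrix} gives
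\begin{align}
L^*(k_i,l_j)&\le w_h+1/m\qquad\text{if }r_h\ge i\text{ and }c_h\ge j,\label{eq:opt}\\
L(\R,\C)&\ge\alpha-\sum_h(\alpha-w_h)p_hq_h-1/m.\label{eq:game}
\end{align}
Here $p_h=0$ if $r_h<i$, and $q_h=0$ if $c_h<j$.

\subsection{Lower bounds for all independent schemes}\label{sec:lower}

Run a scheme of length $t$ on one of these matrices. Let $P_i(h)$ be the sum of $p_h$ over the list $\mathrm{rows}(X,k_i)$, and let $Q_j(h)$ be the sum of $q_h$ over the list $\mathrm{cols}(X,l_j)$. For each value of the seeds, these are nonnegative vectors with sum at most $t$. The next lemma limits how often they can overlap.

\begin{lem}\label{lem:hilbert}
Suppose that all sizes are at most $G$. If $P_i,Q_j$, for $i,j\in[G]$, are nonnegative vectors with sum at most $t$, then
\[
\sum_h\sum_{i\le r_h}\sum_{j\le c_h}\frac{\sqrt{P_i(h)Q_j(h)}}{r_h+c_h-i-j+1}\le\pi Gt .
\]
\end{lem}

\begin{proof}
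Hilbert's inequality \cite[Chapter IX]{HLP} states that
$\sum_{a,b\ge0}y_az_b/(a+b+1)\le\pi\|y\|_2\|z\|_2$.
Apply it for each $h$ with $a=r_h-i$ and $b=c_h-j$. The $h$th term is at most $\frac\pi2\bigl(\sum_iP_i(h)+\sum_jQ_j(h)\bigr)$. Now sum over $h$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For (a), take $G=m=\lfloor(\ln K)^{1/5}\rfloor$, with $w_h=1$, $r_h=h$ and $c_h=m+1-h$. Then $N,M\le B^{m^2}=\e^{O(m^4)}\le K$ for large $K$, so all $k_i,l_j$ are in range.

Suppose that the scheme has ratio $\beta\le\alpha$, and put $\kappa=(\alpha-\beta-4/m)/(\alpha-1)$. Whenever $i+j\le m+1$, Equations (\ref{eq:opt}) and (\ref{eq:game}) imply
\begin{equation}\label{eq:agree}
\E\max\sum_hp_hq_h\ge\kappa,
\end{equation}
where the maximum is over the listed pairs. As $p_hq_h\le\sqrt{p_hq_h}$, it follows that $\E\sum_h\sqrt{P_i(h)Q_j(h)}\ge\kappa$. Also,
\[
\sum_{i+j\le m+1}\frac1{m+2-i-j}\ge\ln m!\ge m(\ln m-1).
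\]
Taking expectations in Lemma~\ref{lem:hilbert} now gives $\kappa\le\pi t/(\ln m-1)$.

For private seeds, bound the maximum in (\ref{eq:agree}) by the sum over all listed pairs. Independence gives
\[
\kappa\le\sum_h\E P_i(h)\,\E Q_j(h)\le\Bigl(\sum_h\sqrt{\E P_i(h)\,\E Q_j(h)}\Bigr)^2 .
\]
Applying Lemma~\ref{lem:hilbert} to the mean vectors yields $\kappa\le(\pi t/(\ln m-1))^2$. Since $\ln m\sim\lambda/5$ and $1/m=o(\lambda^{-2})$, both bounds in (a) follow.

For (b), put $n=\lfloor1/(8\varepsilon)\rfloor$, $D=\lfloor(\ln K)^{1/6}\rfloor$ and $G=2nD$. We arrange the patterns in layers $\nu=0,\dots,n-1$. Layer $\nu$ has one pattern for each pair of positive sizes with $r+c=G+1-\nu D$, and all its patterns have weight $\omega_\nu=3/2-\nu/(2n)$. Then $G\le m\le nG$, and again $N,M\le\e^{O(m^4)}\le K$ for $K\ge K_0(\varepsilon)$.

Fix $\nu$ and an integer $0\le\Delta<D$. At least $G/2$ pairs $(i,j)$ satisfy $i+j=G+1-\nu D-\Delta$. For each of them, the pattern with sizes $(i+\Delta,j)$ shows that $L^*(k_i,l_j)\le\omega_\nu+1/m$.

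A pattern outside layer $\nu$ with $p_hq_h>0$ must lie in an earlier layer, so its weight is at least $\omega_\nu+1/(2n)$. The number $\alpha$ is also at least this large. If $y$ denotes the sum of $p_hq_h$ over layer $\nu$, then (\ref{eq:game}) gives
\[
L(\R,\C)\ge\omega_\nu+\frac{1-y}{2n}-\frac1m .
\]
A scheme with ratio $1+\varepsilon$ therefore satisfies
\[
1-\E\max y\le2n\Bigl(\frac{3\varepsilon}2+\frac3m\Bigr)\le\frac38+\frac3D\le\frac12 .
\]
So the sum of $\sqrt{P_i(h)Q_j(h)}$ over layer $\nu$ has expectation at least $1/2$. These terms have denominator $\Delta+1$ in Lemma~\ref{lem:hilbert}. Summing over $\nu$, $\Delta$ and $(i,j)$ gives $\frac14nG\ln D\le\pi Gt$. Hence $t\ge n\ln D/(4\pi)=\Omega(\lambda/\varepsilon)$.
\end{proof}

\subsection{Independence on one side}\label{sec:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\gamma=\e/(\e-1)$ and $a=L_R^*(k)$. If $a=0$, the one-way optimum has ratio $1$ by (\ref{eq:basic}), so assume $a>0$. Draw $\omega\in[1,\e]$ with density $\gamma/\omega^2$. Then $\E\omega=\gamma$, and $\Pr(\omega<y)\le\gamma(1-1/y)$ for all $y\ge1$. Let $l'$ be least with $L^*(k,l')\le\omega a$. It exists because $L^*(k,M)=a$. Return the row partition $\R$ of an optimal biclustering for $(k,l')$.

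Fix $l$, and put $u=L^*(k,l)\ge a$. If $u\le\omega a$, then $l\ge l'$, and $\R$ can be completed at cost at most $\omega a$. Otherwise, by (\ref{eq:basic}), the optimal one-way column partition completes it at cost at most $\omega a+u$. The expected cost is therefore at most
\[
\gamma a+u\Pr(\omega<u/a)\le\gamma a+\gamma(u-a)=\gamma u .
\]

For the converse, suppose that the statement holds with a constant $\beta\le2$. Use the $L_2$ matrix of Section~\ref{sec:matrices} with equally spaced weights $\e=w_1>\dots>w_m=1$, and with sizes $r_h=1$ and $c_h=2^{m-h}$. Take $k=k_1$. Draw the promised partition $\R$, then draw $T$ from its distribution $p$, and put $\omega=w_{\min T}$ and $\mu=\E\omega$.

Fix $n\in[m]$, and take $l=l_j$ with $j=2^{m-n}$. By (\ref{eq:opt}), $L^*(k,l)\le w_n+1/m$. Since $\sum_{h>n}c_h<j$, every $T'$ with $c(T')\ge j$ contains a pattern of weight at least $w_n$. Hence
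\[
\sum_{h\in T\cup T'}w_h\ge\omega+w_n\,1[\omega<w_n].
\]
This holds for every possible $T'$, so it applies even when the column partition depends on $\R$. By Lemma~\ref{lem:matrix} and (\ref{eq:add}), we get $\mu+w_n\Pr(\omega<w_n)\le\beta w_n+3/m$, and thus
\[
\Pr(\omega\ge w_n)\ge1-\beta+\mu/w_n-3/m .
\]
Summing these tail probabilities, and using $\int_1^{\e}dy/y=1$ and $\mu\le\e$, gives
\[
\mu=1+\frac{\e-1}{m-1}\sum_{n=1}^{m-1}\Pr(\omega\ge w_n)\ge1+(1-\beta)(\e-1)+\mu-O(1/m).
\]
Letting $m\to\infty$ yields $\beta\ge\e/(\e-1)$.
\end{proof}

\section{Conclusions}

The constants $1+\sqrt2$ and $2$ are the best possible, uniformly in $K$, for any method in which each side is clustered without knowing the other side's number of clusters. Still, the dependence between the two sides is small. For any fixed accuracy, $\Theta(\log\log K)$ partitions per side and per number of clusters are enough to contain a nearly optimal biclustering for every parameter pair.

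Three questions remain open. The bounds in Theorem~\ref{thm:main}(b) differ by a factor $\ln(1/\varepsilon)$. We do not know whether deterministic schemes with short lists can match the gain obtained from private seeds. Finally, we have not determined the constant of Theorem~\ref{thm:one} under $L_1$-norm.

\end{document}
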